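\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\hbw}{\hat{\mathbf{w}}}
\newcommand{\hbx}{\hat{\mathbf{x}}}
\newcommand{\tbx}{\tilde{\mathbf{x}}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bbl}{\bar{\boldsymbol{\lambda}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sumi}{\sum\nolimits_i}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Complexity Bounds for a Distributed Augmented Lagrangian Method}
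\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Chatzipanagiotis and Zavlanos proved that the Accelerated Distributed Augmented Lagrangian (ADAL) method finds an $\epsilon$-optimal and $\epsilon$-feasible point of a separable convex program in $O(1/\epsilon)$ iterations. We give a short, self-contained proof of their bounds, with the same constants. The proof pairs the local minimizers with the multiplier estimate that is common to all local subproblems, and observes that an ADAL step does not move away from this pair. The rest is the optimality condition of the subproblems and one identity for inner products. The argument also widens the stepsize range from $\tau<1/q$ to $\tau\le 2/(q+1)$, where $q$ is the largest number of agents sharing a constraint. A separate refinement gives the exact range in which the bounds hold.
\end{abstract}

\begin{IEEEkeywords}
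Augmented Lagrangian methods, distributed optimization, ergodic convergence rate.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} problems in control and networks ask a group of agents to minimize the sum of their private costs under shared linear constraints. The Augmented Lagrangian (AL) handles such constraints without smoothness or strong convexity, but its quadratic penalty ties the agents together. The ADAL method of Chatzipanagiotis, Dentcheva and Zavlanos \cite{CDZ} unties them: each agent minimizes the AL with the other agents frozen, and the primal and dual updates are then damped by a stepsize $\tau$.

Building on \cite{CDZ,CZ}, Lee, Chatzipanagiotis and Zavlanos \cite[Theorems 1 and 2]{LCZ} showed that the averaged iterates of ADAL have suboptimality and infeasibility $O(1/k)$. Theirs is the only proof of these bounds that we know; the later analysis of a variant in \cite{ANO} follows the same pattern. It writes the optimality conditions in terms of the multiplier $\bl^k+\rho\br(\hbx^k)$, where $\br(\hbx^k)$ is the residual \emph{after} the local minimizations. This creates a cross term for every pair of agents. These terms are removed by several rounds of regrouping and a weighted Young inequality, and the outcome is compared with a separate expansion of a Lyapunov function. The computation takes nineteen displays and a lemma quoted from \cite{CDZ}.

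We use the multiplier $\bl^k+\rho\br(\bx^k)$, formed \emph{before} the local minimizations. The cross terms then never appear, and ADAL fits a classical pattern of proof. That pattern is not ours. It underlies the hybrid proximal extragradient method \cite{SS,MS}, including its seminorm version \cite{GMM}, as well as Nemirovski's prox-method \cite{Nem} and the prediction-correction framework of He and Yuan \cite{HY}. Our multiplier plays the role of the predictor in the method of Chen and Teboulle \cite{CT}, which Solodov \cite{Sol} placed in the hybrid proximal framework. Related analyses treat the Jacobian splitting of the AL with a correction step \cite{HHY}, and the proximal point, primal-dual hybrid gradient and alternating direction methods \cite{LY}. No result from these papers is needed below.

This paper contributes the following.

\noindent 1) We prove Theorems 1 and 2 of \cite{LCZ} from first principles. The long computation and the quoted lemma are replaced by six displays, namely \eqref{sparse} and \eqref{twoways}--\eqref{four}. The new ingredient is Lemma~\ref{lem1}, together with the choice of the point that appears in it. The Lyapunov function and the final choice of test multipliers are those of \cite{CDZ,CZ,LCZ}.

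\noindent 2) The same proof covers all $\tau\le2/(q+1)$, which is nearly twice the range in \cite{LCZ} when $q$ is large.

\noindent 3) Section~\ref{sec:cert}, which the main proof does not use, gives iteration counts and the exact stepsize range. It also shows that the auxiliary estimate of the optimal multiplier in \cite[Theorem 3]{LCZ} fails without a further hypothesis.

\section{Accelerated Distributed AL}

The problem under study is
\begin{equation}\label{P}
\begin{aligned}
\min_{\bx\in\X}~~& F(\bx):=\sumi f_i(\bx_i)\\
\text{subject to}~~& \br(\bx):=\sumi\ba_i\bx_i-\bb=\bz .
\end{aligned}
\end{equation}
Sums over $i$ run over the agents $1,\dots,N$. Agent $i$ has a variable $\bx_i\in\X_i\subseteq\R^{n_i}$, a cost $f_i:\R^{n_i}\to\R$ and a matrix $\ba_i\in\R^{m\times n_i}$. We put $\X=\X_1\times\dots\times\X_N$ and $\ba=[\ba_1\cdots\ba_N]$. The \emph{maximum degree} $q\ge1$ is the largest, over the rows $j$, of the number of agents $i$ for which row $j$ of $\ba_i$ is nonzero.

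\subsection{Preliminaries}

The Lagrangian of \eqref{P} is $L(\bx,\bl)=F(\bx)+\la\bl,\br(\bx)\ra$. We need two elementary facts.

First, for any $\by=(\by_1,\dots,\by_N)$, each coordinate of $\sum_i\ba_i\by_i$ is a sum of at most $q$ nonzero terms. By Cauchy--Schwarz in each coordinate,
\begin{equation}\label{sparse}
\|\ba\by\|^2\le q\sumi\|\ba_i\by_i\|^2 .
\end{equation}

Second, suppose that $\hat u$ minimizes $f+h$ on a convex set $C$, with $f$ convex and $h$ differentiable. Then the \emph{optimality condition} $f(\hat u)-f(u)\le\la\nabla h(\hat u),u-\hat u\ra$ holds for all $u\in C$. To see this, compare $\hat u$ with $\hat u+t(u-\hat u)$, use the convexity of $f$, divide by $t$ and let $t\downarrow0$.

\subsection{The ADAL Algorithm}

The iteration is stated in Alg.~\ref{ADAL}. We leave out the stopping test of \cite{LCZ}, which only truncates the sequence.

\begin{algorithm}[t]
\caption{ADAL \cite{CDZ}}\label{ADAL}
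Given $\rho>0$, $\tau>0$, $\bx^0$ and $\bl^0$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item Each agent $i$ finds a minimizer $\hbx_i^k$ over $\X_i$ of
\begin{equation}\label{step1}
f_i(\bx_i)+\la\bl^k,\ba_i\bx_i\ra+\frac{\rho}{2}\|\br(\bx^k)+\ba_i(\bx_i-\bx_i^k)\|^2 .
\end{equation}
\item The primal variables become
\begin{equation}\label{step2}
\bx^{k+1}=\bx^k+\tau(\hbx^k-\bx^k).
\end{equation}
\item The multipliers become
\begin{equation}\label{step3}
\bl^{k+1}=\bl^k+\rho\tau\,\br(\bx^{k+1}).
\end{equation}
\end{enumerate}
\end{algorithm}

\section{Rate of Convergence}\label{sec:rate}

We work under the hypotheses of \cite{LCZ}:
\begin{itemize}
\item[(A1)] Each $f_i$ is convex, and each $\X_i$ is convex and compact.
\item[(A2)] $L$ has a saddle point $(\bx^*,\bl^*)$ on $\X\times\R^m$. Equivalently, $\bx^*\in\X$, $\br(\bx^*)=\bz$, and $L(\bx,\bl^*)\ge F(\bx^*)$ for all $\bx\in\X$.
\item[(A3)] The minimizations \eqref{step1} are carried out exactly.
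\end{itemize}
Compactness plays no role in the proof. Throughout this section,
\begin{equation}\label{tau}
0<\tau\le\frac{2}{q+1},\quad\text{so that}\quad(1-\tau)^2+q\tau^2\le1 .
\end{equation}
Since $1/q\le2/(q+1)$, this includes the range $\tau\in(0,1/q)$ of \cite{LCZ}.

\subsection{Lemmas}

We measure primal-dual pairs with the seminorm
\[
\|(\bx,\bl)\|_\rho^2:=\rho\sumi\|\ba_i\bx_i\|^2+\frac1\rho\|\bl\|^2
\]
and write $\la\cdot,\cdot\ra_\rho$ for its symmetric bilinear form. Let $\bd^k:=\hbx^k-\bx^k$, and define two pairs:
\begin{align*}
\bw^k&:=(\bx^k,\bbl^k), & \bbl^k&:=\bl^k+\rho(1-\tau)\br(\bx^k),\\
\hbw^k&:=(\hbx^k,\bmu^k), & \bmu^k&:=\bl^k+\rho\,\br(\bx^k).
\end{align*}
The Lyapunov function of \cite{LCZ} is then
\[
\phi^k(\bl):=\|\bw^k-(\bx^*,\bl)\|_\rho^2 .
\]
By \eqref{step3}, $\bbl^{k+1}=\bl^k+\rho\,\br(\bx^{k+1})$. By \eqref{step2}, $\br(\bx^{k+1})$ equals both $(1-\tau)\br(\bx^k)+\tau\br(\hbx^k)$ and $\br(\bx^k)+\tau\ba\bd^k$. Hence
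\begin{equation}\label{twoways}
\bbl^{k+1}=\bbl^k+\rho\tau\,\br(\hbx^k)=\bmu^k+\rho\tau\,\ba\bd^k .
\end{equation}

The first lemma says that a step does not move away from $\hbw^k$. It is the only place where \eqref{tau} is used.

\begin{lem}\label{lem1}
For all $k\ge0$, $\|\bw^{k+1}-\hbw^k\|_\rho\le\|\bw^k-\hbw^k\|_\rho$.
\end{lem}
\begin{IEEEproof}
By \eqref{step2} and \eqref{twoways}, $\bw^{k+1}-\hbw^k=((\tau-1)\bd^k,\rho\tau\ba\bd^k)$. So \eqref{sparse} gives
\begin{equation}\label{closer}
\|\bw^{k+1}-\hbw^k\|_\rho^2\le\big[(1-\tau)^2+q\tau^2\big]\,\rho\sumi\|\ba_i\bd_i^k\|^2 .
\end{equation}
The bracket is at most $1$, and the factor after it is the primal part of $\|\bw^k-\hbw^k\|_\rho^2$.
\end{IEEEproof}

The second lemma is the descent inequality whose proof occupies the appendix of \cite{LCZ}.

\begin{lem}\label{lem2}
Under (A1)--(A3), for all $k\ge0$ and $\bl\in\R^m$,
\[
2\tau\big[L(\hbx^k,\bl)-F(\bx^*)\big]\le\phi^k(\bl)-\phi^{k+1}(\bl).
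\]
\end{lem}
\begin{IEEEproof}
The smooth part of \eqref{step1} has gradient $\ba_i^\top(\bmu^k+\rho\ba_i\bd_i^k)$ at $\hbx_i^k$. The optimality condition therefore reads
\begin{equation}\label{opt}
f_i(\hbx_i^k)-f_i(\bx_i^*)\le\big\la\bmu^k+\rho\ba_i\bd_i^k,\ \ba_i(\bx_i^*-\hbx_i^k)\big\ra .
\end{equation}
Sum over $i$, using $\ba(\bx^*-\hbx^k)=-\br(\hbx^k)$, and add $\la\bl,\br(\hbx^k)\ra$ to both sides. With $\bw:=(\bx^*,\bl)$, this gives
\begin{align}
&L(\hbx^k,\bl)-F(\bx^*)\notag\\
&\quad\le\rho\sumi\la\ba_i\bd_i^k,\ba_i(\bx_i^*-\hbx_i^k)\ra+\la\br(\hbx^k),\bl-\bmu^k\ra\notag\\
&\quad=\frac1\tau\la\bw^{k+1}-\bw^k,\ \bw-\hbw^k\ra_\rho ,\label{vi}
\end{align}
because $\bw^{k+1}-\bw^k=\tau(\bd^k,\rho\,\br(\hbx^k))$ by \eqref{step2} and \eqref{twoways}. As for any symmetric bilinear form, expanding the squares shows that
\begin{align}
&2\la\bw^{k+1}-\bw^k,\ \bw-\hbw^k\ra_\rho\notag\\
&\qquad=\|\bw^k-\bw\|_\rho^2-\|\bw^{k+1}-\bw\|_\rho^2\notag\\
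&\qquad\quad+\|\bw^{k+1}-\hbw^k\|_\rho^2-\|\bw^k-\hbw^k\|_\rho^2 .\label{four}
\end{align}
The first difference is $\phi^k(\bl)-\phi^{k+1}(\bl)$, and the second is nonpositive by Lemma~\ref{lem1}.
\end{IEEEproof}

\subsection{Primal Optimality and Feasibility}

For $k\ge1$, let $\tbx^k:=\frac1k\sum_{p=0}^{k-1}\hbx^p\in\X$. Write $S:=\sum_i\|\ba_i(\bx_i^0-\bx_i^*)\|^2$, so that
\[
\phi^0(\bl)=\rho S+\frac1\rho\|\bbl^0-\bl\|^2 .
\]
The next two statements are Theorems 1 and 2 of \cite{LCZ}, now on the range \eqref{tau}. The first bounds the objective error and the residual jointly, and the second bounds each of them.

\begin{thm}\label{thm1}
Under (A1)--(A3), for all $k\ge1$,
\[
F(\tbx^k)-F(\bx^*)+\|\br(\tbx^k)\|\le\frac{\rho S+\frac1\rho(\|\bbl^0\|+1)^2}{2k\tau}.
\]
\end{thm}
\begin{IEEEproof}
Sum Lemma~\ref{lem2} over the iterations $0,\dots,k-1$. Since $L(\cdot,\bl)$ is convex and $\phi^k\ge0$, for every $\bl\in\R^m$ we have
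\begin{equation}\label{erg}
\Delta(\bl):=L(\tbx^k,\bl)-F(\bx^*)\le\frac{\phi^0(\bl)}{2k\tau}.
\end{equation}
Take $\bl=\be$, a unit vector with $\la\be,\br(\tbx^k)\ra=\|\br(\tbx^k)\|$, and use $\|\bbl^0-\be\|\le\|\bbl^0\|+1$.
\end{IEEEproof}

\begin{thm}\label{thm2}
Under (A1)--(A3), for all $k\ge1$,
\begin{align*}
\text{(a)}&& |F(\tbx^k)-F(\bx^*)|&\le\frac{\max\{\phi^0(\bz),\phi^0(2\bl^*)\}}{2k\tau},\\
\text{(b)}&& \|\br(\tbx^k)\|&\le\frac{\rho S+\frac2\rho\big(\|\bbl^0-\bl^*\|^2+1\big)}{2k\tau}.
\end{align*}
\end{thm}
\begin{IEEEproof}
By (A2), $\Delta(\bl^*)\ge0$. Therefore
\begin{align*}
F(\tbx^k)-F(\bx^*)&=\Delta(\bz),\\
F(\bx^*)-F(\tbx^k)&=\Delta(2\bl^*)-2\Delta(\bl^*)\le\Delta(2\bl^*),\\
\|\br(\tbx^k)\|&=\Delta(\bl^*+\be)-\Delta(\bl^*)\le\Delta(\bl^*+\be).
\end{align*}
Apply \eqref{erg} to each line, and in the last one use $\|\bbl^0-\bl^*-\be\|^2\le2\|\bbl^0-\bl^*\|^2+2$.
\end{IEEEproof}

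This completes the proof of the $O(1/\epsilon)$ complexity of ADAL.

\section{Certification of Complexity}\label{sec:cert}

As in \cite{LCZ}, balancing the two terms of each bound gives a value of $\rho$ and an iteration count.

\begin{prop}\label{prop1}
Assume (A1)--(A3) and \eqref{tau}. Let $\bbl^0=\bz$ and $S\le D^2$, where $D>0$.
\begin{itemize}
\item[(a)] If $\rho=1/D$ and $k\ge D/(\tau\epsilon)$, then $F(\tbx^k)-F(\bx^*)+\|\br(\tbx^k)\|\le\epsilon$.
\item[(b)] If $M\ge\max\{1,\|\bl^*\|\}$, $\rho=2M/D$ and $k\ge2MD/(\tau\epsilon)$, then $|F(\tbx^k)-F(\bx^*)|\le\epsilon$ and $\|\br(\tbx^k)\|\le\epsilon$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
In (a), the numerator in Theorem~\ref{thm1} is at most $\rho D^2+1/\rho=2D$. In (b), both numerators in Theorem~\ref{thm2} are at most $\rho D^2+4M^2/\rho=4MD$.
\end{IEEEproof}

If $\bx^0\in\X$, one may take $D=\sigma_{\max}(\ba)\operatorname{diam}\X$. The constant $M$ needs more care. Theorem 3 of \cite{LCZ} asserts that $\|\bl^*\|\le\sqrt N G/\tilde\sigma_{\min}(\ba)$, where $G$ is a Lipschitz constant of the $f_i$ and $\tilde\sigma_{\min}$ is the least nonzero singular value. We do not reprove this estimate, because it is false under (A1)--(A3) alone. Consider
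\[
\min\big\{x_1:\ \tfrac12x_1+x_2=0,\ x_1\in[-1,1],\ x_2\in[-1,0]\big\}.
\]
Here $L=(1+\lambda/2)x_1+\lambda x_2$, and the only saddle point is $\bx^*=\bz$, $\lambda^*=-2$. With $N=2$ and $G=1$, the asserted bound is $\sqrt{8/5}<2$.

Theorems~\ref{thm1} and \ref{thm2} do not depend on that estimate, and the standard Slater argument supplies a substitute. Suppose that $\br(\X)$ contains the closed ball of radius $s>0$ about $\bz$. If $\bl^*\ne\bz$, apply (A2) at a point with $\br(\bx)=-s\bl^*/\|\bl^*\|$. This gives $\|\bl^*\|\le(\max_\X F-\min_\X F)/s$.

The counts in Proposition~\ref{prop1} are proportional to $1/\tau$, so it is natural to ask how large $\tau$ can be. Keeping the dual term that was discarded in Lemma~\ref{lem1} answers this.

\begin{prop}\label{prop2}
Theorems~\ref{thm1} and \ref{thm2} remain true for $0<\tau\le\sqrt{1+4/q}-1$. For every larger $\tau$, Theorems~\ref{thm1} and \ref{thm2}(b) fail on some instance of maximum degree $q$ that satisfies (A1)--(A3).
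\end{prop}

The proof is in the Appendix.

\section{Conclusions}

All local subproblems of ADAL see the same multiplier estimate $\bmu^k$. Seen from the pair $(\hbx^k,\bmu^k)$, the method is of extragradient type, and its $O(1/k)$ rate comes down to the scalar inequality $(1-\tau)^2+q\tau^2\le1$. This recovers the rate bounds of \cite{LCZ} with their original constants and for a larger set of stepsizes.

\appendix[Proof of Proposition~\ref{prop2}]

The plan, a telescoping residual term matched by a linear example, is in the spirit of the sharp analysis of the proximal AL method in \cite{HMY}. Write $\br^p=\br(\bx^p)$. The stated range of $\tau$ is equivalent to $q\tau(2+\tau)\le4$.

Suppose first that $q\tau(2+\tau)\le4$, so in particular $\tau<2$. Let $E_p$ be the second difference in \eqref{four} at iteration $p$. Since $\bw^p-\hbw^p=-(\bd^p,\rho\tau\br^p)$,
\[
\frac{E_p}{\rho}=\tau^2\|\ba\bd^p\|^2-\tau(2-\tau)\sumi\|\ba_i\bd_i^p\|^2-\tau^2\|\br^p\|^2 .
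\]
By \eqref{sparse}, $\sum_i\|\ba_i\bd_i^p\|^2\ge\frac14\tau(2+\tau)\|\ba\bd^p\|^2$. Also, $\tau\ba\bd^p=\br^{p+1}-\br^p$. Hence
\begin{align*}
\frac{E_p}{\rho}&\le\frac{\tau^2}{4}\|\br^{p+1}-\br^p\|^2-\tau^2\|\br^p\|^2\\
&\le\frac{\tau^2}{2}\big(\|\br^{p+1}\|^2-\|\br^p\|^2\big).
\end{align*}
Now $2\tau^2\le\tau(2+\tau)\le4/q$ and $\br^k=\ba(\bx^k-\bx^*)$. Summing over $p<k$ and using \eqref{sparse} again,
\[
\sum\nolimits_{p<k}E_p\le\frac{\rho}{q}\|\br^k\|^2\le\phi^k(\bl).
\]
Relations \eqref{vi} and \eqref{four} hold for every $\tau>0$. Summing them and using convexity, we get $2k\tau\Delta(\bl)\le\phi^0(\bl)-\phi^k(\bl)+\sum_{p<k}E_p\le\phi^0(\bl)$. This is \eqref{erg}, from which both theorems follow as before.

Suppose next that $q\tau(2+\tau)>4$, which forces $q\tau>1$. Take $N=q$ scalar agents with $f_i=0$, $\ba_i=1$, $\bb=0$ and $\X_i=[-R,R]$. The origin is a saddle point. Ignore the bounds $\pm R$ for the moment. Then $d_i^k=-\mu^k/\rho$, so
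\[
r^{k+1}=r^k-q\tau(r^k+\lambda^k/\rho),\qquad\lambda^{k+1}=\lambda^k+\rho\tau r^{k+1}.
\]
This linear recursion has characteristic polynomial
\[
\chi(z)=(z-1)^2+q\tau(1+\tau)z-q\tau .
\]
Since $\chi(-1)=4-q\tau(2+\tau)<0$, there is a root $z<-1$. It differs from $1-\tau$, because $\chi(1-\tau)=\tau^2(1-q\tau)\ne0$.

Start with $(r^0,\lambda^0)$ equal to a real eigenvector for $z$. Then $r^0\ne0$, since otherwise the first equation would give $\lambda^0=0$ as well. By \eqref{step2}, $r(\hbx^p)=cz^p$ with $c=r^0(z-1+\tau)/\tau\ne0$. Thus
\[
|r(\tbx^k)|=\frac{|c|\,|z^k-1|}{k\,|z-1|}\longrightarrow\infty .
\]
The right-hand sides in Theorems~\ref{thm1} and \ref{thm2}(b) do not depend on $R$. Fix $k$ for which $|r(\tbx^k)|$ exceeds both. Then choose $R$ so large that $\bx^0,\hbx^0,\dots,\hbx^{k-1}\in\X$. The first $k$ iterations are unaffected by the bounds $\pm R$, and $F\equiv0$, so both inequalities fail. \hfill$\blacksquare$

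\end{document}
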